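# CODA: Certifying Smoothed Policies for Reinforcement Learning through the Code Length of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing certifies the cumulative reward of a reinforcement learning (RL) policy under perturbed observations. With noise level $\sigma$ and horizon $H$, existing certificates from clean rollouts tolerate per-step perturbations of order $\sigma/\sqrt H$. We show that for $K$ discrete actions the relevant quantity is an *effective horizon* $V\le\min\{(1-D_K)H,\,2\ell\}$. Here $D_K$ is the optimal distortion of a $K$-level Gaussian quantizer, and $\ell$ bounds the code length of the actions under any chosen predictor. Our certificate, CODA (COde length of Discrete Actions), leaves the policy unchanged, uses only clean rollouts, and holds against adaptive adversaries in stochastic environments. It strictly improves the adaptive Neyman–Pearson certificate for every $K$ and every $H\ge2$, and the gain is unbounded when actions are predictable. Matching attacks show that the optimal radius has order $\sigma/\sqrt{\min\{H,\ell+\log H\}}$. They also show that our leading constant is optimal whenever $\ell/\log H\to\infty$.

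## 1 Introduction

Small changes to its observations can derail a trained RL policy (Huang et al., 2017). One would therefore like a proof that its reward survives every attack of a given size.

The CROP framework of Wu et al. (2022) gives such a proof. It adds Gaussian noise of level $\sigma$ to each of $H$ observations and allows an $\ell_2$ perturbation of size $\varepsilon$ at every step. Its expectation and percentile bounds (Theorems 2 and 3 there) degrade with $\varepsilon\sqrt H/\sigma$, and they cover perturbations fixed in advance. Kumar et al. (2022) handle adaptive adversaries. Their bound is, to our knowledge, still the best available from clean rollouts of this policy, and it has the same dependence on $H$.

That bound is tight when the attacker may spend its whole budget in one step. In the setting of CROP this is forbidden, and the attacker reaches the environment only through a discrete action. We therefore ask: *how much of the horizon does a certificate really have to pay for?*

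The answer is the amount of smoothing noise that the actions reveal. One step reveals at most a fraction $1-D_K$ of the noise variance in any direction, and a predictable step reveals almost none. We turn this into a certificate by increasing the attack continuously from zero and bounding how fast the probability of success can fall.

**Technical Contributions.**

- We prove a certificate that strictly improves that of Kumar et al. (2022), from the same data, for all $K,H\ge2$ (Theorem 1). For two actions, the radius grows by a factor tending to $\sqrt{\pi/2}$.
- The same theorem replaces $H$ by $O(\ell+\log(KH))$ on episodes whose actions have code length at most $\ell$. New expectation and percentile bounds follow (Corollaries 1 and 2).
- The main tool is a Gaussian isoperimetric inequality for martingales with jumps and a random variance budget (Lemma 2).
- We determine the order of the optimal radius for all $\ell$, and its exact leading constant when $\ell/\log H\to\infty$ (Theorem 2).

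## 2 Preliminaries

**Q-learning and randomized policies.** We consider a Markov decision process (MDP) with states in $\mathbb R^N$, $K\ge2$ actions, and horizon $H$. Transitions may be stochastic. The cumulative reward $J=\sum_{t<H}\gamma^tR(s_t,a_t)$ lies in $[J_{\min},J_{\max}]$. The base policy $\pi$ is any measurable map from observations to actions, such as the greedy policy of a Q-network. The $\sigma$-randomized policy of Wu et al. plays $\pi(s_t+\Delta_t)$ with fresh noise $\Delta_t\sim\mathcal N(0,\sigma^2\mathrm{Id})$. We write $\mathbb P_0$ for the law of its trajectory and $\tau_t=(s_0,a_0,\dots,s_t)$ for the history.

**Certified robustness via policy smoothing.** Let $\varphi,\Phi$ be the standard normal density and distribution function, and put $\kappa=\varepsilon/\sigma$. Theorem 1 of Kumar et al. (2022), with total budget $\varepsilon\sqrt H$, states that an event of clean probability $x$ has probability at least

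$$\Phi\big(\Phi^{-1}(x)-\kappa\sqrt H\big)\tag{1}$$

under attack. This is our baseline. Logarithms are natural, and we write

$$I(u)=\varphi(\Phi^{-1}(u)),\qquad h(u)=-u\log u-(1-u)\log(1-u).$$

**Gaussian quantizers.** A *$K$-quantizer* is a pair $(G,A)$ in which $G\sim\mathcal N(0,1)$ and $A$ takes at most $K$ values. We allow $A$ to be randomized. Put $\xi(a)=\mathbb E[G\mid A=a]$, with $\xi(a)=0$ at values of probability zero, and abbreviate $\xi=\xi(A)$. With $\mathrm{Ent}$ denoting Shannon entropy, define

$$c(\lambda)=\sup_{K\text{-quantizers}}\big\{\mathbb E\xi^2-\lambda\,\mathrm{Ent}(A)\big\},\qquad 0\le\lambda\le2.$$

Then $c(0)=1-D_K$, where $D_K=\inf\mathbb E(G-\xi)^2$ is the Lloyd–Max distortion. For example, $D_2=1-2/\pi$ and $D_3\approx0.190$ (Max, 1960).

## 3 Robustness Certification in Q-learning

At each step the adversary chooses $\delta_t$ with $\|\delta_t\|_2\le\varepsilon$, where $\varepsilon>0$, and the agent plays $a_t=\pi(s_t+\delta_t+\Delta_t)$. The choice may depend on $\tau_t$, on all earlier noise, and on private randomness. It may not depend on $\Delta_t$ or on future randomness. We write $\mathbb P_{\rm adv}$ for the resulting trajectory law.

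**Definition 1 (Code length).** A *predictor* assigns to each history a distribution $w_t(\cdot\mid\tau_t)$ on actions. The *code length* of a trajectory is

$$L=\sum_{t<H}\log\frac1{w_t(a_t\mid\tau_t)}.$$

Only the certifier uses the predictor. It may look at the true states, and it need not be accurate for the certificate to be sound. The uniform predictor gives $L=H\log K$ on every trajectory.

**Definition 2 (Effective horizon).** For a code budget $\ell\ge0$, let

$$V=\inf_{0\le\lambda\le2}\{Hc(\lambda)+\lambda\ell\},\qquad b=\log\big(K(H+1)\big).$$

**Definition 3 (Optimal radius).** Fix $0<p<x<1$. Let $\kappa^\star(H,K,\ell;x,p)$ be the supremum of the $\kappa$ such that

$$\mathbb P_0(J>\theta,\ L\le\ell)\ge x\quad\Longrightarrow\quad\mathbb P_{\rm adv}(J>\theta)\ge p$$

for all MDPs, policies, predictors, thresholds $\theta$, and adversaries of radius $\kappa\sigma$.

The baseline (1) gives $\kappa^\star\ge(\Phi^{-1}(x)-\Phi^{-1}(p))/\sqrt H$.

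## 4 Robustness Certification Strategies for Per-State Action

We first describe how the action distribution at one state responds to a perturbation.

**Lemma 1 (Sensitivity of one action).** Let $\delta$ be a random vector, independent of $\Delta\sim\mathcal N(0,\sigma^2\mathrm{Id})$, with $\|\delta\|_2\le\varepsilon$. Put $q_r(a)=\mathbb P(\pi(s+r\delta+\Delta)=a)$.

(a) The function $q_r(a)$ is continuously differentiable in $r$, with $|\partial_rq_r(a)|\le\kappa$. For each $r$ there is a $K$-quantizer with $A\sim q_r$ and $\partial_rq_r(a)=\kappa\,q_r(a)\,\xi(a)$.

(b) Every $K$-quantizer has $\mathbb E\xi=0$ and $\mathbb Ef(\xi)\le\mathbb Ef(G)$ for convex $f$. For every distribution $w$ on actions,

$$\mathbb E\xi^2\le c(\lambda)+\lambda\,\mathbb E\log\frac1{w(A)},\qquad\text{and}\qquad 0\le c(\lambda)\le1-\frac\lambda2.$$

(c) We have $\frac2\pi\min\{H,\ell\}\le V\le\min\{(1-D_K)H,\,2\ell\}$. If $\ell\ge H\log K$, then $V=(1-D_K)H$.

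The proof is in Appendix A.1. The quantity $\mathbb E\xi^2$ is the Fisher information of the action, up to the factor $\kappa^2$. The bound $\mathbb E\xi^2\le2\,\mathrm{Ent}(A)$ behind part (b) is a case of an inequality of Barnes and Özgür (2021).

## 5 Robustness Certification Strategies for the Cumulative Reward

### 5.1 Certification of Cumulative Reward based on Code Length

Define convex functions of one variable by

$$U_0(z)=z_+,\qquad U_{k+1}(z)=\sup_{K\text{-quantizers}}\mathbb E\,U_k(z+\xi).$$

For $0<u<1$, let $\Psi(u)$ be the minimum of the following four profiles:

$$\begin{aligned}
\Psi_0(u)&=\inf_z\{U_H(z)-zu\},&\qquad\Psi_1(u)&=\sqrt{(1-D_K)H}\;I(u)+h(u),\\
\Psi_2(u)&=\sqrt V\,I(u)+6\sqrt b\;h(u),&\qquad\Psi_3(u)&=\sqrt{2(\ell+1+b)\,u(1-u)}.
\end{aligned}$$

The first two need no predictor. The profile $\Psi_2$ has the optimal leading term, and $\Psi_3$ has better constants for short codes. The baseline (1) corresponds to the profile $\sqrt H\,I$.

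**Lemma 2 (Isoperimetry for action martingales).** Consider any trajectory law, and let $\xi_t$ be a function of $(\tau_t,a_t)$. Suppose that, given $\tau_t$, the pair $(a_t,\xi_t)$ is distributed as $(A,\xi)$ for some $K$-quantizer. Then every event $E\subseteq\{L\le\ell\}$ of probability $x\in(0,1)$ satisfies

$$\Big|\,\mathbb E\Big[\mathbf 1_E\sum_{t<H}\xi_t\Big]\Big|\le\Psi(x).$$

Moreover, $\Psi_0$ is concave and $I\le\Psi_0\le\sqrt H\,I$. The last inequality is strict on $(0,1)$ when $H\ge2$.

The proof is in Appendix A.2. By the lemma, $F(u)=\int_{1/2}^u dt/\Psi(t)$ is an increasing bijection from $(0,1)$ to $\mathbb R$. Set

$$\Gamma(x)=F^{-1}\big(F(x)-\kappa\big),\qquad\Gamma(0)=0,\qquad\Gamma(1)=1.$$

**Theorem 1 (Probability bound).** For every MDP, policy, predictor and adaptive adversary, and every trajectory event $E\subseteq\{L\le\ell\}$,

$$\mathbb P_{\rm adv}(E)\ \ge\ \Gamma\big(\mathbb P_0(E)\big).$$

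If $H\ge2$ and $0<x<1$, then $\Gamma(x)>\Phi(\Phi^{-1}(x)-\kappa\sqrt H)$.

*Proof sketch.* Scale the attack by $r\in[0,1]$. By Lemma 1, the derivative in $r$ of the probability of $E$ is $\kappa\,\mathbb E[\mathbf 1_E\sum_t\xi_t]$. The constraint $L\le\ell$ belongs to the event, so it remains available at every $r$, even if the attack makes the policy unpredictable. Lemma 2 then gives a differential inequality. Appendix A.3 contains the full proof.

With the uniform predictor and $\ell=H\log K$, the restriction on $E$ is vacuous. So Theorem 1 improves (1) without any additional data.

**Corollary 1 (Expectation bound).** Let $J^\ell=J$ if $L\le\ell$, and $J^\ell=J_{\min}$ otherwise. Then

$$\begin{aligned}\mathbb E_{\rm adv}J&\ge J_{\min}+\int_{J_{\min}}^{J_{\max}}\Gamma\big(\mathbb P_0(J^\ell>\theta)\big)\,d\theta\\&\ge\mathbb E_0J^\ell-(J_{\max}-J_{\min})\,\frac\varepsilon\sigma\sqrt{\frac{\ell+1+b}2}.\end{aligned}$$

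Theorem 2 of Wu et al. has $\sqrt{2H/\pi}$ in place of the last square root.

**Corollary 2 (Percentile bound).** Let $0<p<x<1$ and suppose that $\mathbb P_0(J>\theta,\,L\le\ell)\ge x$. If

$$\varepsilon\le\sigma\int_p^x\frac{du}{\Psi(u)},$$

then $\mathbb P_{\rm adv}(J>\theta)\ge p$, so the $(1-p)$-th percentile of the attacked reward is at least $\theta$. In particular, it suffices that

$$\varepsilon\le\sigma\,\frac{\arcsin(2x-1)-\arcsin(2p-1)}{\sqrt{2(\ell+1+b)}}.\tag{2}$$

Both corollaries are proved in Appendix A.4.

### 5.2 CODA: Code Length for Certified Reward

**Certification.** Fix the predictor, $\ell$, and a confidence parameter $\alpha\le1/2$. Run $m$ clean episodes and record $J^\ell$. By the one-sided Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\alpha$,

$$\mathbb P_0(J^\ell>\theta)\ge\frac{\#\{i:J_i^\ell>\theta\}}m-\sqrt{\frac{\log(1/\alpha)}{2m}}\quad\text{for all }\theta.$$

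Insert the positive part of this bound into either corollary. The procedure needs no model, no resets to intermediate states, and no extra computation at deployment.

**Few departures.** Choose a reference action from the history, such as $a_{t-1}$ or the noiseless action $\pi(s_t)$. For an integer $1\le k\le H/2$, give it probability $1-k/H$ and divide the rest equally. An episode with at most $k$ departures from the reference has

$$L\le k\log\frac{(K-1)H}k+(H-k)\log\frac H{H-k}\le k\log\frac{e(K-1)H}k.$$

For fixed $K$, the certified radius is then at least of order $\sigma/\sqrt{k\log H}$, wherever the departures occur.

**Low entropy.** Take $w_t$ to be the clean conditional law of $a_t$. Then $\mathbb E_0L$ is the total conditional entropy $\mathcal H$ of the actions. By Markov's inequality, $\mathbb P_0(J>\theta)\ge x+\eta$ implies the hypothesis of Corollary 2 with $\ell=\mathcal H/\eta$.

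## 6 Tightness of the Certification

**Theorem 2 (Optimal radius).** Fix $K\ge2$ and $0<p<x<1$. Let $H\to\infty$, with any sequence $\ell=\ell_H\ge0$.

(a) If $\ell/\log H\to\infty$, then

$$\kappa^\star=(1+o(1))\,\frac{\Phi^{-1}(x)-\Phi^{-1}(p)}{\sqrt V}.$$

(b) In all cases, $\kappa^\star=\Theta\big(1/\sqrt{\min\{H,\ \ell+\log H\}}\big)$.

Corollary 2 attains both statements. The matching attacks are non-adaptive and take place in deterministic environments.

The proof is in Appendix A.5. Part (b) shows that the additive $\log H$ is needed even when $\ell=0$.

**Gain without a predictor.** As $H$ grows, the radius exceeds the baseline by the factor $(1-D_K)^{-1/2}$. The gain is about 25% for $K=2$ and 11% for $K=3$. By part (a), no certificate that uses only the clean reward distribution can guarantee a larger factor.

**Gain with a predictor.** Take $K=3$, and suppose that an episode succeeds with at most two departures with probability $0.999$. The table gives the radii $\varepsilon/\sigma$ that certify the median, using $x=0.999$ in both bounds. These are rounded evaluations of the formulas, not experimental results.

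| $H$ | Baseline (1) | Bound (2) |
|---|---|---|
| $500$ | $0.14$ | $0.22$ |
| $10^4$ | $0.031$ | $0.19$ |
| $10^5$ | $0.0098$ | $0.17$ |

**Scope.** The results concern per-step budgets and policies that do not retain earlier noisy observations. Dependence on time or on earlier actions is harmless, since the proofs condition on $\tau_t$. If the code length grows linearly in $H$, the gain is a constant factor. We have not measured code lengths of trained agents.

## 7 Related Work

Randomized smoothing for classifiers is developed by Cohen et al. (2019) and Salman et al. (2019), whose proof differentiates the smoothed function. Integrating over thresholds, as in Corollary 1, comes from Kumar et al. (2020).

The closest works are Wu et al. (2022) and Kumar et al. (2022). Mu et al. (2024) and Li et al. (2026) certify the total-budget problem through divergence constraints, which again charges $\varepsilon\sqrt H$ for a per-step $\ell_2$ attack. Sun et al. (2024) and Wang et al. (2025) obtain better certificates by changing how the agent is trained. The tree search of Wu et al. certifies a different policy in deterministic environments, and takes exponential time in the worst case.

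Paying only for surprising outputs is an idea from differential privacy. It appears in the sparse vector technique (Dwork et al., 2009), in data-dependent analyses of noisy voting (Papernot et al., 2018), and in target charging (Cohen and Lyu, 2023; Liu et al., 2026). Gaussian limits for compositions of fixed mechanisms are given by Dong et al. (2022). The function $c(\lambda)$ is the usual Lagrangian of entropy-constrained quantization (Chou et al., 1989), whose low-rate behavior was found by Marco and Neuhoff (2006).

The potential $\sqrt v\,I(u)$ in Appendix A.2 follows the proofs of Gaussian isoperimetry by Bobkov (1997) and Barthe and Maurey (2000). We add an entropy term to absorb the jumps and the random budget. To our knowledge, Lemma 2 and Theorems 1 and 2 are new.

**Conclusions.** For discrete actions and per-step attacks, reward certificates are governed by the effective horizon $V$, up to a necessary logarithmic term. The resulting bounds need only clean rollouts and cannot be improved to leading order from the same information when $\ell/\log H\to\infty$.

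## A Proofs

### A.1 Proof of Lemma 1

(a) Write $\Delta=\sigma Z$ and $A=\pi(s+r\delta+\sigma Z)$. Differentiating the Gaussian density gives

$$\partial_rq_r(a)=\kappa\,\mathbb E\big[\langle\delta/\varepsilon,Z\rangle\,\mathbf 1_{A=a}\big].$$

This is bounded by $\kappa$, and is continuous in $r$ by dominated convergence in the density representation. Let $Z'$ be an independent standard normal, and put

$$G=\langle\delta/\varepsilon,Z\rangle+\sqrt{1-\|\delta\|_2^2/\varepsilon^2}\;Z'.$$

Given $\delta$, this variable is standard normal. The added term does not change the expectation above, so $\partial_rq_r(a)=\kappa\,q_r(a)\,\xi(a)$.

(b) The first two claims follow from the tower rule and Jensen's inequality. The bound on $\mathbb E\xi^2$ follows from the definition of $c$ and from $\mathrm{Ent}(A)\le\mathbb E\log(1/w(A))$.

The Gaussian rate-distortion bound gives $1-\mathbb E\xi^2=\mathbb E(G-\xi)^2\ge e^{-2\,\mathrm{Ent}(A)}$. Hence $\mathbb E\xi^2\le2\,\mathrm{Ent}(A)$, and $c(2)\le0$. A constant $A$ shows that $c\ge0$. Since $c$ is convex and $c(0)\le1$, we get $c(\lambda)\le1-\lambda/2$.

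(c) The upper bounds come from $\lambda=0$ and $\lambda=2$. The quantizer $A=\operatorname{sign}G$ gives $c(\lambda)\ge(2/\pi-\lambda)_+$, which yields the lower bound. The last claim follows from $c(\lambda)\ge c(0)-\lambda\log K$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal F_t=\sigma(\tau_t)$ for $t<H$, and let $\mathcal F_H$ contain the whole trajectory. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. Put $S=\sum_t\xi_t$ and $x_t=\mathbb P(E\mid\mathcal F_t)$.

Replacing $G$ by $-G$ shows that the variables $-\xi_t$ also satisfy the hypothesis. It therefore suffices to bound $\mathbb E[\mathbf 1_ES]$ from above. Since $\mathbb E_t\xi_t=0$,

$$\mathbb E[\mathbf 1_ES]=\sum_{t<H}\mathbb E\big[\xi_t(x_{t+1}-x_t)\big].\tag{3}$$

**Step 1: the profile $\Psi_0$.** Backward induction gives $\mathbb E(z+S)_+\le U_H(z)$. Hence

$$\mathbb E[\mathbf 1_ES]\le\mathbb E(z+S)_+-zx\le U_H(z)-zx$$

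for every $z$, as required. As an infimum of affine functions, $\Psi_0$ is concave.

Let $\psi(z)=\mathbb E(z+G)_+=z\Phi(z)+\varphi(z)$. Jensen's inequality and the quantizer $\mathbf 1\{G>-z\}$ show that $U_1=\psi$. They also give $U_k(z)\le U_{k+1}(z)\le\mathbb E\,U_k(z+G)$. Therefore $\psi(z)\le U_H(z)\le\sqrt H\,\psi(z/\sqrt H)$. We have $\inf_z\{\psi(z)-zu\}=I(u)$, attained at $z=\Phi^{-1}(u)$. This proves $I\le\Psi_0\le\sqrt H\,I$.

For strictness, use $\mathbb E[G\mid A]=\xi$ and $\psi''=\varphi$ to write

$$\mathbb E\psi(z+G)-\mathbb E\psi(z+\xi)=\mathbb E\int_\xi^G(G-t)\,\varphi(z+t)\,dt.$$

The inner integral is nonnegative. One of the intervals $(3j,3j+3)$, $0\le j\le K$, contains no value of $\xi$. When $G$ lies in its middle third, the inner integral is at least $\frac12\min_{0\le t\le3K+3}\varphi(z+t)$. This happens with probability at least $\varphi(3K+3)$. Both bounds are uniform over quantizers, so $U_2(z)<\mathbb E\psi(z+G)$ for every $z$. For $H\ge2$ it follows that

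$$U_H(z)\le\mathbb E\,U_2(z+\sqrt{H-2}\,G)<\sqrt H\,\psi(z/\sqrt H).$$

Evaluating at $z=\sqrt H\,\Phi^{-1}(u)$ gives $\Psi_0(u)<\sqrt H\,I(u)$.

**Step 2: the profile $\Psi_3$.** Mix the predictor with the uniform distribution:

$$\bar w_t=\frac H{H+1}\,w_t+\frac1{K(H+1)},\qquad l_t=\log\frac1{\bar w_t(a_t\mid\tau_t)}.$$

Then $0\le l_t\le b$ and $\sum_tl_t\le L+1$.

Let $T$ be the first $t$ with $l_0+\dots+l_t>\ell+1$, or $T=H-1$ if there is none. Put $S'=\sum_{t\le T}\xi_t$. The event $\{t\le T\}$ lies in $\mathcal F_t$, so $\mathbb ES'=0$. By Lemma 1(b) with $\lambda=2$,

$$\mathbb ES'^2\le2\,\mathbb E\sum_{t\le T}l_t\le2(\ell+1+b).$$

On $E$ we have $S'=S$. Thus $\mathbb E[\mathbf 1_ES]=\mathrm{Cov}(\mathbf 1_E,S')\le\Psi_3(x)$ by Cauchy–Schwarz.

**Step 3: a two-point estimate.** Let $n(u)=u(1-u)$. We have $I''=-1/I$, $h''=-1/n$ and $n''=-2$, and all three functions vanish at $0$ and $1$. Using $I\le1/\sqrt{2\pi}$ and $n\le1/4$, comparison of second derivatives gives in turn

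$$n\le I,\qquad I\le h,\qquad 2n\le h.\tag{4}$$

In the rest of this step, $x\in(0,1)$ and $y\in[0,1]$ are arbitrary. Abbreviate $n=n(x)$ and $d=|y-x|/n$. Every nonnegative concave function $f$ on $[0,1]$ satisfies

$$(1-d)f(x)\le f(y)\le(1+d)f(x).\tag{5}$$

Indeed, $f(u)/u$ is nonincreasing, $f(u)/(1-u)$ is nondecreasing, and $n\le\min\{x,1-x\}$.

Now take $f=\sqrt v\,I+Ch$ with $v\ge0$ and $C>0$. Put

$$\omega=\frac{\sqrt v\,n}{I(x)},\qquad\mathrm{Gap}_f=f(x)+f'(x)(y-x)-f(y).$$

Applying (5) to $I$ and to $u(1-u)$ gives $-f''(u)\ge(\omega+C)/(n+|u-x|)$. Integrating twice,

$$\mathrm{Gap}_f\ge n(\omega+C)\,\phi^*(d),\qquad\phi^*(d)=(1+d)\log(1+d)-d.\tag{6}$$

Let $\varsigma=1$ if $x\le1/2$, and $\varsigma=-1$ otherwise. If $\varsigma(y-x)\le0$, both $I(u)$ and $u(1-u)$ decrease as $u$ moves from $x$ to $y$. In that case

$$\mathrm{Gap}_f\ge n(\omega+C)\,d^2/2.\tag{7}$$

The convex conjugate of $\phi^*$ is $\phi(t)=e^t-1-t$, so for $W>0$,

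$$|\xi|\,d-W\phi^*(d)\le W\phi(|\xi|/W).\tag{8}$$

**Step 4: the profile $\Psi_1$.** Let $c_0=1-D_K$, which lies in $[2/\pi,1]$. Put $v_t=c_0(H-t)$ and $B_t=\sqrt{v_t}\,I+h$. We claim that

$$\mathbb E_t\big[\xi_t(x_{t+1}-x_t)+B_{t+1}(x_{t+1})\big]\le B_t(x_t).\tag{9}$$

If $x_t\in\{0,1\}$, both sides vanish. Otherwise apply Step 3 to the points $x_t$ and $x_{t+1}$, with $f=B_{t+1}$ and $W=\omega+1$.

If $\xi_t(x_{t+1}-x_t)>0$, use (7) when $\varsigma\xi_t<0$, and use (6) and (8) when $\varsigma\xi_t>0$. In every case,

$$\xi_t(x_{t+1}-x_t)-\mathrm{Gap}_f\le n\Big[\frac{\xi_t^2}{2W}+\sum_{k\ge3}\frac{(\varsigma\xi_t)_+^k}{k!\,W^{k-1}}\Big].$$

Let $\mu_k=\mathbb E|G|^k/k!$. Lemma 1(b) gives $\mathbb E_t(\varsigma\xi_t)_+^k/k!\le\mu_k/2$. We have $\mu_3=\frac13\sqrt{2/\pi}\le1/\pi$, $\mu_4=\frac18\le1/(2\pi)$, and $\mu_{k+2}=\mu_k/(k+2)$. Hence $\mu_k\le c_02^{2-k}$ for all $k\ge3$. The conditional expectation of the right side is therefore at most

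$$\frac{nc_0}{2W}\sum_{j\ge0}(2W)^{-j}=\frac{nc_0}{2W-1}.$$

By (4) and $c_0\le1$,

$$2W-1\ge\frac n{I(x_t)}\big(2\sqrt{v_{t+1}}+1\big)\ge\frac n{I(x_t)}\big(\sqrt{v_{t+1}}+\sqrt{v_t}\big).$$

So the conditional expectation is at most $(\sqrt{v_t}-\sqrt{v_{t+1}})\,I(x_t)$. Since $\mathbb E_t(x_{t+1}-x_t)=0$, this proves (9).

Sum (9) over $t$, and use (3), $B_H(x_H)=0$, and the concavity of $B_0$. The result is $\mathbb E[\mathbf 1_ES]\le\Psi_1(\mathbb P(E))$.

**Step 5: the profile $\Psi_2$.** Fix $\lambda\in[0,2]$ and put $\beta=\sqrt{2b}$. Note that $\beta^2\ge2\log4>11/4$. Charge step $t$ the amount $g_t=c(\lambda)+\lambda l_t$, with $l_t$ as in Step 2. Lemma 1(b) gives

$$0\le g_t\le\beta^2,\qquad\mathbb E_t\xi_t^2\le\mathbb E_tg_t.$$

Take any $v_0>Hc(\lambda)+\lambda\ell+2$, and let $v_{t+1}=v_t-g_t$. On $E$, all the $v_t$ are positive. Since $v_t$ is $\mathcal F_t$-measurable, $v_t\le0$ implies $x_t=0$ almost surely. Define

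$$B(u,v)=\sqrt{v_+}\,I(u)+\tfrac83\beta\,h(u).$$

Suppose that $0<x_t<1$, so that $v_t>0$. Write $x,y,v,g,\xi$ for $x_t,x_{t+1},v_t,g_t,\xi_t$, and use the notation of Step 3 with $f=B(\cdot,v)$. We have

$$B(y,v-g)\le B(y,v)-\frac g{2\sqrt v}\,I(y).$$

If $g<v$, this is concavity of the square root. If $g\ge v$, then $y=0$ and both sides vanish.

Put $W=\omega+\frac43\beta$ and $M=\omega+\beta$. By (5) and (6),

$$\begin{aligned}&\xi(y-x)+B(y,v-g)-f(x)-f'(x)(y-x)\\&\qquad\le n\big[\,|\xi|d-W\phi^*(d)\big]-n\Big[\tfrac43\beta\,\phi^*(d)+\frac g{2\omega}(1-d)_+\Big].\end{aligned}\tag{10}$$

*The second bracket.* Let $\bar d=\min\{d,1\}$. The function $\phi^*$ is increasing and satisfies the standard bound $\phi^*(d)\ge d^2/(2+2d/3)$. Hence $\phi^*(d)\ge\frac38\bar d^2$. Using $g\le\beta^2$ and then Cauchy–Schwarz, the bracket is at least

$$\frac g2\Big[\frac{\bar d^2}\beta+\frac{(1-\bar d)^2}\omega\Big]\ge\frac g{2M}.$$

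*The first bracket.* By (8), it is at most $W\phi(|\xi|/W)$. If $|\xi|\le\beta$, the bound $\phi(t)\le t^2/(2-2t/3)$ for $0\le t<3$ shows that this is at most $\xi^2/(2M)$.

If $|\xi|>\beta$, use $\phi(t)\le t^2e^t/2$ and $W\ge\frac43\beta$ to get

$$W\phi(|\xi|/W)\le\frac{3\xi^2}{8\beta}\,e^{3|\xi|/(4\beta)}\le\frac{3\beta}8\,e^{3/4-\beta^2}\,e^{\beta|\xi|}.$$

The last inequality holds because $t^2e^{3t/(4\beta)-\beta t}$ is nonincreasing for $t\ge\beta$ when $\beta^2\ge11/4$.

By Lemma 1(b), $\mathbb E_te^{\beta|\xi|}\le2e^{\beta^2/2}$. So the last expression has conditional mean at most $1.6\,\beta e^{-b}\le0.8\,\beta/H$.

*Summation.* Since $M$ is $\mathcal F_t$-measurable, $\mathbb E_t(\xi^2-g)/(2M)\le0$. Taking conditional expectations in (10) gives

$$\mathbb E_t\big[\xi_t(x_{t+1}-x_t)+B(x_{t+1},v_{t+1})\big]\le B(x_t,v_t)+\frac{0.8\,\beta}H\,n(x_t).$$

This is also true when $x_t\in\{0,1\}$. Return to the notation $x=\mathbb P(E)$. Sum over $t$, and use (3), concavity and (4):

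$$\mathbb E[\mathbf 1_ES]\le\sqrt{v_0}\,I(x)+\big(\tfrac83+0.4\big)\beta\,h(x).$$

Optimizing over $v_0$ and $\lambda$ replaces $v_0$ by $V+2$. Finally, $\sqrt{V+2}\,I\le\sqrt V\,I+\sqrt2\,h$ by (4). Since $b\ge\log4$, the total coefficient of $h$ is at most $(4.34+1.21)\sqrt b<6\sqrt b$. ∎

### A.3 Proof of Theorem 1

Fix an adversary. Let $\nu_t(\cdot\mid\tau_t)$ be the conditional law of $\delta_t$ given $\tau_t$ under the attack, in a version supported on the $\varepsilon$-ball. For $0\le r\le1$, put

$$q_{t,r}(a\mid\tau_t)=\int\mathbb P\big(\pi(s_t+r\delta+\Delta)=a\big)\,\nu_t(d\delta\mid\tau_t).$$

Let $\mathbb P_r$ be the trajectory law with these action kernels and with the initial law and transitions of the MDP. For $r=0$ this is the clean law.

Under the attack, $\Delta_t$ is independent of $(\tau_t,\delta_t)$, so $a_t$ has conditional law $q_{t,1}(\cdot\mid\tau_t)$. The next state follows the transition kernel. Hence $\mathbb P_1=\mathbb P_{\rm adv}$, even when the adversary remembers earlier noise.

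Let $\mathfrak m$ be the measure on trajectories formed from the initial law, the transition kernels, and counting measure on each action. It has mass $K^H$, and

$$x(r):=\mathbb P_r(E)=\int\mathbf 1_E\prod_{t<H}q_{t,r}(a_t\mid\tau_t)\,d\mathfrak m.$$

By Lemma 1(a) and dominated convergence, $x(r)$ is continuously differentiable, with

$$x'(r)=\kappa\,\mathbb E_{\mathbb P_r}\Big[\mathbf 1_E\sum_{t<H}\xi_t\Big].$$

Here $\xi_t=\partial_rq_{t,r}/(\kappa q_{t,r})$, evaluated at $(a_t,\tau_t)$. These variables satisfy the hypothesis of Lemma 2 under $\mathbb P_r$. Therefore

$$\Big|\frac d{dr}F(x(r))\Big|\le\kappa\qquad\text{whenever }0<x(r)<1.$$

Since $F$ is unbounded at both endpoints, either $x(r)$ stays in $(0,1)$ for all $r$, or it is constantly $0$ or $1$. In the first case $F(x(1))\ge F(x(0))-\kappa$. In both cases $x(1)\ge\Gamma(x(0))$.

For $H\ge2$ and $0<x<1$, the strict inequality in Lemma 2 gives

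$$\kappa=\int_{\Gamma(x)}^x\frac{du}{\Psi(u)}>\int_{\Gamma(x)}^x\frac{du}{\sqrt H\,I(u)}=\frac{\Phi^{-1}(x)-\Phi^{-1}(\Gamma(x))}{\sqrt H}.$$

This is the last claim. ∎

### A.4 Proof of Corollaries 1 and 2

Apply Theorem 1 to $E=\{J>\theta,\,L\le\ell\}$. For $\theta\ge J_{\min}$, this event equals $\{J^\ell>\theta\}$. Integrating over $\theta$ gives the first inequality of Corollary 1. The second follows from $x-\Gamma(x)\le\kappa\sup\Psi_3=\kappa\sqrt{(\ell+1+b)/2}$.

The condition of Corollary 2 says that $F(x)-\kappa\ge F(p)$, that is, $\Gamma(x)\ge p$. The conclusion follows because $\Gamma$ is increasing. Formula (2) equals $\sigma\int_p^xdu/\Psi_3(u)$. ∎

### A.5 Proof of Theorem 2

**Lower bounds on $\kappa^\star$.** Corollary 2 gives $\kappa^\star\ge\int_p^xdu/\Psi$. Under the hypothesis of (a), Lemma 1(c) gives $V/b\to\infty$. Then $\Psi_2=(1+o(1))\sqrt V\,I$ uniformly on $[p,x]$, which proves the lower bound in (a). The lower bound in (b) follows from $\Psi\le\min\{\sqrt H\,I,\Psi_3\}$.

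**A family of environments.** We build deterministic MDPs with $\gamma=1$ that run a prescribed quantizer $j(t)$ at each step $t$, from a finite list. The state is $(0,\,0,\,Mj(t),\,t,\,z_t)$. Here $M$ is a large constant, and $z_t$ is a running sum determined by the past actions.

Given an observation $o$, the policy does three things:

1. It reads $G=o_1/\sigma$.
2. It finds $j(t)$ by rounding $o_3/M$.
3. It outputs the value $A$ of that quantizer, using $\Phi(o_2/\sigma)$ for any randomization.

For large $M$, the probability of ever misreading $j(t)$ is at most $1/H$, and we absorb it into the limits below. With only one quantizer, no reading is needed. This policy is greedy for $Q(o,a)=\mathbf 1\{\pi(o)=a\}$. A reward in $\{0,1\}$ is paid at the last step. The attack adds a constant $\pm\varepsilon$ to the first coordinate, which shifts $G$ by $\pm\kappa$.

**Upper bound in (a).** Fix $\eta\in(0,1)$ and put $\mu=\Phi^{-1}(x)-\Phi^{-1}(p)+2\eta$. We will construct a predictor, a statistic $Y$ of the actions, and an attack with these properties:

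- $\mathbb P_0(L\le\ell)\to1$, and $Y\Rightarrow\mathcal N(0,1)$ under $\mathbb P_0$;
- $Y\Rightarrow\mathcal N(-\mu,1)$ under the attack;
- $\kappa\le\mu/\sqrt{(1-\eta)V}$ for large $H$.

Let the reward be $J=\mathbf 1\{Y>-\Phi^{-1}(x)-\eta\}$. Then $\mathbb P_0(J>0,L\le\ell)$ tends to a limit above $x$, and $\mathbb P_{\rm adv}(J>0)$ tends to a limit below $p$. Hence $\kappa^\star\le\kappa$ for large $H$, and letting $\eta\to0$ proves (a). By passing to subsequences, we may assume that $\ell/H\to\rho\in[0,\infty]$.

*Case $\rho>0$.* For a rate $u\ge0$, let $v(u)$ be the supremum of $\sum_j\alpha_j\mathbb E\xi_j^2$ over finite lists of $K$-quantizers and probability weights $\alpha_j$ with $\sum_j\alpha_j\mathrm{Ent}(A_j)\le u$. The function $v$ is concave and nondecreasing, and satisfies $v(0)=0$ and $v(u)\le2u$. It is constant for $u\ge\log K$, and is positive and continuous on $(0,\infty]$.

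At $u>0$, a supergradient $\lambda$ of $v$ lies in $[0,2]$ and satisfies $c(\lambda)\le v(u)-\lambda u$. Therefore $V\le Hv(\ell/H)$.

Choose a list and weights with

$$\sum_j\alpha_j\mathrm{Ent}(A_j)<\rho,\qquad \bar v:=\sum_j\alpha_j\mathbb E\xi_j^2>(1-\eta)\,v(\rho).$$

Run quantizer $j$ for $\alpha_jH+O(1)$ steps, and predict with the law of $A_j$. The law of large numbers gives $\mathbb P_0(L\le\ell)\to1$. Put

$$Y=\frac1{\sqrt{\bar vH}}\sum_t\xi_{j(t)}(a_t),\qquad\kappa=\frac\mu{\sqrt{\bar vH}}.$$

Shifting $G$ by $-\kappa$ changes the probability of output $a$ to

$$\mathbb E\big[\mathbf 1_{A_j=a}\,e^{-\kappa G-\kappa^2/2}\big]=\mathbb P(A_j=a)\big(1-\kappa\,\xi_j(a)\big)+O(\kappa^2).$$

So $\xi_j(a_t)$ has mean $-\kappa\,\mathbb E\xi_j^2+O(\kappa^2)$ and variance $\mathbb E\xi_j^2+o(1)$ under attack. The summands are bounded and independent, so the central limit theorem gives both limits for $Y$. Finally, $\bar vH\ge(1-\eta)V$ for large $H$.

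*Case $\rho=0$.* Choose $q\in(0,1/2)$ with $Hh(q)=(1-\eta)\ell$, and put $\zeta=\Phi^{-1}(1-q)$. Use the quantizer $A=\mathbf 1\{G>\zeta\}$ at every step, and predict with its law.

Here $q\to0$. Also $Hq\to\infty$, since otherwise $\ell=O(\log H)$ along a subsequence. The number $X$ of ones therefore satisfies $X/(Hq)\to1$ in probability. It follows that $L/\ell\to1-\eta$ in probability under $\mathbb P_0$. Put

$$Y=\frac{Hq-X}{\sqrt{Hq}},\qquad\kappa=\frac\mu{\sqrt{2(1-\eta)\ell}},$$

and shift $G$ by $+\kappa$. We have $\zeta^2\sim2\log(1/q)=O(\log H)$, so $\kappa\zeta\to0$. The attacked probability $q'$ of a one then satisfies $q'-q\sim\kappa\varphi(\zeta)\sim\kappa\zeta q$. Hence $q'\sim q$ and

$$\frac{H(q'-q)}{\sqrt{Hq}}\sim\kappa\sqrt{Hq\zeta^2}\sim\kappa\sqrt{2Hh(q)}=\mu.$$

The binomial central limit theorem gives both limits for $Y$. The bound on $\kappa$ follows from $V\le2\ell$.

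**Upper bound in (b).** By passing to subsequences, and using (a) with Lemma 1(c), it suffices to treat $\ell=O(\log H)$.

Use the threshold quantizer $\mathbf 1\{G>\zeta\}$, now with $q=1-\Phi(\zeta)$ chosen so that $(1-q)^H=x$. Then $\zeta\sim\sqrt{2\log H}$. Let the predictor put all its mass on action $0$, and pay reward $1$ exactly when every action is $0$. This event has clean probability $x$ and code length $0$.

Shift $G$ by $\kappa=\mu/\zeta$ for a constant $\mu>\log(\log p/\log x)$. Then $q'/q\to e^\mu$, so the attacked success probability tends to $x^{e^\mu}<p$. Hence $\kappa^\star=O(1/\sqrt{\log H})$. ∎
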